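# Instance-Optimal Locally Private Quantile Inference via Carleson Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

Without privacy, the rank error of sample quantiles is the same for all continuous distributions. We determine how this fails under Local Differential Privacy (LDP). For every continuous $F$ and every $\epsilon\le1$, estimating the quantile function to rank error $\alpha$ takes
$$\epsilon^{-2}\{\Lambda_F(\alpha)+\alpha^{-2}\log^2(1/\alpha)\}$$
users, up to absolute constant factors in the sample size and in $\alpha$. Here $\Lambda_F(\alpha)$ is a Carleson packing constant of the dyadic intervals of mass at least $\alpha$. The upper bound uses one randomized binary answer per user, needs no knowledge of $F$, and gives finite-sample confidence intervals. The lower bound holds for fully interactive protocols that know $F$ up to a dyadic rearrangement and a bounded reweighting. We also show that comparison inquiries are not optimal in general, even for the median. On an explicit family depending on $n$, our rank error is $O(\log n/\sqrt n)$, while that of every comparison protocol stays above a constant.

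## 1 Introduction

Under LDP, each user randomizes her data before sending anything to the curator. Liu et al. (2023) gave a simple method for quantiles in this model. The curator asks each new user whether her value exceeds the current guess, the user replies by randomized response (Warner, 1965), and the guess is updated by stochastic approximation. If the density at the quantile is positive, the averaged estimator is asymptotically normal. For the median, they also argue that inquiries about more general sets cannot reduce the asymptotic variance.

Later work has developed this regular setting. Cai et al. (2026) construct confidence sequences, and Liu and Hu (2026) treat a growing number of quantiles. Liu, Chang and Hu (2026) show that the squared risk for distribution and quantile functions has order $(\log n)^2/n$ when the density is smooth and bounded above and below.

A second line of work takes the worst case over a domain of $B$ values. Aamand et al. (2025) use noisy binary search (Karp and Kleinberg, 2007; Gretta and Price, 2024) to find one quantile with $O(\log B/(\epsilon\alpha)^2)$ users, which is optimal among sequential protocols. For the whole distribution function, hierarchical mechanisms have pointwise variance $O(\log^2B/(n\epsilon^2))$ (Cormode et al., 2019). Edmonds et al. (2020) give lower bounds without interaction. In noisy root finding, Zhu et al. (2016) and Yu et al. (2025) adapt to the local shape up to logarithmic factors, but their inquiries correspond to comparisons only.

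These results do not say how many users a given distribution requires when all private protocols are allowed. Nor do they say whether comparisons remain the right inquiries once regularity is dropped. We answer the first question for the quantile function, and the second in the negative. Our contributions are the following.

- We give a one-bit sequential algorithm that estimates the quantile function of any continuous distribution. It decides for itself how many users it needs, and its confidence intervals involve no nuisance parameter.
- We prove a matching local minimax lower bound at every $F$, against fully interactive protocols. The dependence on $F$ is thus described by the single quantity $\Lambda_F$.
- We show that comparisons can need a factor $\log(1/\alpha)$ more users for the median alone than our algorithm needs for the whole quantile function. A comparison search pays for the scales of $F$ one after another. Our inquiries let different parts of the population reveal different scales at the same time.

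Section 2 fixes the model. Section 3 presents the algorithm and the theorems, and Section 4 gives examples. Proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Local Differential Privacy

Users hold independent values $X_1,X_2,\dots$ with a continuous distribution function $F$ on $[0,1)$. The *rank error* of an estimate $\hat Q_\tau$ of the $\tau$-quantile is $|F(\hat Q_\tau)-\tau|$. It is unchanged by increasing transformations, so real-valued data can first be mapped into $[0,1)$.

A protocol has a public random seed. At each step it uses the seed and the earlier messages to select a user and a kernel $R(z\mid x)$ with a finite output alphabet. The user publishes a draw from that kernel. The seed and the messages form the transcript $\Pi$. A protocol for a fixed number of users has a bounded number of steps.

**Definition 2.1.** A protocol is $\epsilon$-LDP if, for each seed, changing one user's value changes the probability of any message sequence by a factor of at most $e^\epsilon$. It is *sequential* if each user speaks at most once, and *fully interactive* if users may be revisited (Joseph et al., 2019).

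As in Liu et al. (2023), we use the truthful response rate $r=\tanh(\epsilon/2)$. For $b\in\{\pm1\}$, the response $\mathrm{RR}(b)$ equals $b$ with probability $r$ and is a uniform sign otherwise, so its mean is $rb$. A *comparison protocol* is a sequential protocol in which user $t$ applies $\mathrm{RR}$ to the answer to "is $X_t>q_t$?", for an adaptively chosen $q_t$.

### 2.2 The Carleson Constant

A dyadic interval has the form $[i2^{-k},(i+1)2^{-k})$, and $k$ is its depth. We identify it with the string of $k$ binary digits shared by its points.

**Definition 2.2.** With $I$ and $J$ ranging over dyadic intervals, put
$$\Lambda_F(\alpha)=\max_{I:\,F(I)\ge\alpha}\ \frac1{F(I)}\sum_{J\subseteq I,\ F(J)\ge\alpha}\frac1{F(J)},\qquad \Gamma_F(\alpha)=\Lambda_F(\alpha)+\frac{\log^2(1/\alpha)}{\alpha^2}.$$

Continuity makes $\Lambda_F(\alpha)$ finite. It is a packing constant in the sense of Carleson (1962). The expression being maximized equals
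$$\frac1{F(I)}\int_I\ \sum_{J:\ x\in J\subseteq I,\ F(J)\ge\alpha}F(J)^{-2}\ dF(x).\tag{1}$$
Informally, reading one digit from a group of mass $F(J)$ takes about $(rF(J))^{-2}$ reports. The inner sum is therefore the cost of following $x$ down the tree, and (1) averages that cost over the users in $I$.

### 2.3 Notations

We write $F(I)$ for the mass of a set and $F(x)$ for the distribution function. The letters $c,C$ denote positive absolute constants that may change between occurrences. Logarithms are natural unless marked, and $\mathsf I$ denotes mutual information. Estimates $\hat Q_\tau$ are assumed measurable in $\tau$.

## 3 Algorithm and Main Results

### 3.1 Algorithm

The basic tool is a random-sign frequency oracle, in the style of Bassily and Smith (2015).

> **Algorithm 1: Count$(\mathcal P,\eta,y)$**
>
> **Input:** a public finite partition $\mathcal P$ of $[0,1)$, and $\eta,y>0$.
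>
> 1. Take $m=\lceil 2y/(r\eta)^2\rceil$ new users. For each user $t$, draw independent public uniform signs $\sigma_t(u)$, $u\in\mathcal P$.
> 2. User $t$ returns $Z_t=\mathrm{RR}(\sigma_t(u))$, where $u$ is her cell.
> 3. Estimate each $F(u)$ by $(rm)^{-1}\sum_tZ_t\sigma_t(u)$.

Each estimate is unbiased. By Hoeffding's inequality, its error exceeds $\eta$ with probability at most $2e^{-y}$.

The main task is to find bins of roughly equal mass. Let $\alpha=2^{-p}$ with $p\ge1$. A partition into intervals is *balanced* if every cell has mass at most $2\alpha$ and every interval of mass at most $\alpha/2$ contains at most $32$ cells.

For $\lambda\ge1$ and $0<\delta\le1/2$, put $\ell=\lceil\log(\lambda/\delta)\rceil$ and $s=\ell^2$. The pair $(\lambda,\delta)$ is *admissible* if $\lambda\ge s/\alpha^2$. A *node* is a dyadic interval whose depth is a multiple of $s$. Each node has $2^s$ children.

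> **Algorithm 2: Private Binning**
>
> **Input:** $\alpha=2^{-p}$ and an admissible pair $(\lambda,\delta)$.
>
> 1. **Weigh.** Start with $\mathcal P=\{[0,1)\}$. For $j=0,\dots,p$, repeat the following $T_j=\lfloor4^{1-j}\lambda/s\rfloor+1$ times. Run Count$(\mathcal P,2^{-j-2},5\ell)$. *Open* every cell $u$ whose estimate is at least $3\cdot2^{-j-2}$: record $j(u)=j$ and replace $u$ by its children.
>
> 2. **Locate.** Take $m=\lceil2^{19}\lambda/r^2\rceil$ new users. For each opened node put $\theta(u)=s4^{j(u)}/(160\lambda)$. Draw independent public marks $\sigma_t(u)$, equal to a uniform sign with probability $\theta(u)$ and to $0$ otherwise.
>
>    User $t$ finds the smallest opened node that contains $X_t$ and has a nonzero mark. She returns $Z_t=\mathrm{RR}(\text{that mark})$, or $\mathrm{RR}(+1)$ if there is no such node. Put
>    $$Y(u)=\frac1{rm\,\theta(u)}\sum_tZ_t\sigma_t(u).$$
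>    Keep the root. Recursively, keep an opened child $u$ of a kept node if $Y(u)\ge3\cdot2^{-j(u)-4}$. Let $\mathcal Q$ be the partition formed by the children of kept nodes that are not themselves kept.
>
> 3. **Merge.** Set $M=e^{2s}$. While $M>32$, split $\mathcal Q$ into consecutive groups of $\lceil\sqrt M\rceil$ cells, the last possibly shorter. Run Count on the groups with $\eta=\alpha/4$ and $y=\log M+5\ell$. Merge each group whose estimate is at most $3\alpha/4$, and set $M\leftarrow4\sqrt M$.
>
> 4. **Check.** Run Count$(\mathcal Q,\alpha/2,5\ell)$. Accept $\mathcal Q$ if $|\mathcal Q|\le66/\alpha$ and all estimates are at most $3\alpha/2$.

Step 1 is cheap because it does not try to tell the curator where the mass is. Many empty nodes may be opened by mistake. A typical user, however, can evaluate the public estimates at her own value and learn the masses of her own ancestors.

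In Step 2 each user gives priority to her smallest marked ancestor. A node therefore loses some of its users to its descendants, and the Carleson constant bounds this loss. The principle is related to the equivalence of Carleson and sparse families in harmonic analysis (Lerner and Nazarov, 2019). The top-down decoding follows the heavy-hitter method of Bassily et al. (2017).

> **Algorithm 3: Generate Estimates and Confidence Intervals**
>
> **Input:** $\alpha=2^{-p}$, $0<\delta\le1/2$ and $0<\gamma<1$.
>
> 1. Let $\lambda_0\ge1$ be the least power of two for which all pairs $(2^k\lambda_0,2^{-k-1}\delta)$, $k\ge0$, are admissible. Run Algorithm 2 with these pairs in turn until it accepts. Let $0=e_0<\dots<e_K=1$ be the edges of the accepted partition.
> 2. Put $d=\lceil\log_2(66/\alpha)\rceil$. For $b=0,\dots,d-1$, run Count on consecutive blocks of $2^b$ cells, with $\eta=\alpha$ and $y=d/2$. For $0<i<K$, write $[0,e_i)$ as a disjoint union of at most one block of each size, and let $\hat F(e_i)$ be the sum of their estimates. Set $\hat F(0)=0$ and $\hat F(1)=1$.
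> 3. For any $\tau\in(0,1)$, let $\hat Q_\tau$ be the first edge with $\hat F\ge\tau$.
> 4. Put $z=\sqrt{2\log(240/\gamma)}$. Let $\underline Q_\tau$ be the last edge with $\hat F\le\tau-z\alpha$, or $0$ if there is none. Let $\overline Q_\tau$ be the first edge with $\hat F\ge\tau+z\alpha$, or $1$ if there is none.

Step 2 of Algorithm 3 is the hierarchical mechanism of Cormode et al. (2019), applied to the learned bins. The level $\tau$ is not used in collecting the data.

**Theorem 3.1.** Algorithms 1–3 are sequential and $\epsilon$-LDP.

*Proof.* Each user applies $\mathrm{RR}$ once, to a public binary function of her value. The likelihood ratio of her answer is at most $(1+r)/(1-r)=e^\epsilon$. ∎

### 3.2 Accuracy of the Bins

**Theorem 3.2.** Algorithm 2 uses at most $C\lambda/r^2$ users. For every continuous $F$, both of the following hold with probability at least $1-\delta$.

(a) If the algorithm accepts, its partition is balanced.

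(b) If $\lambda\ge\Lambda_F(\alpha/2)$, it accepts.

*Proof.* See Appendix A.1.

### 3.3 Inference without a Density

**Theorem 3.3.** For every continuous $F$ there is an event $\Omega$ of probability at least $1-\delta$ on which Algorithm 3 stops after at most
$$Cr^{-2}\Big\{\Lambda_F(\alpha/2)+\alpha^{-2}\log^2\frac1{\alpha\delta}\Big\}$$
users. For every $\tau\in(0,1)$ and $t\ge0$,
$$\mathbb P\big(|F(\hat Q_\tau)-\tau|>t\alpha\mid\Omega\big)\le Ce^{-t^2/8}.$$
For every $\tau$, with conditional probability at least $1-\gamma$ given $\Omega$, the interval $[\underline Q_\tau,\overline Q_\tau]$ contains all $\tau$-quantiles and has mass at most $4(z+1)\alpha$.

*Proof.* See Appendix A.2.

The coverage is thus at least $1-\gamma-\delta$ for every continuous distribution. The guarantees on coverage and rank width do not depend on $F$. Only the number of users does.

### 3.4 Discussion of Optimality

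A protocol designed for exactly one distribution needs no data, so optimality at $F$ must refer to a class around $F$.

Let $\omega$ assign a bit to each dyadic interval, with finitely many bits equal to one. The *rearrangement* $g_\omega$ flips digit $k+1$ of $x$ exactly when the depth-$k$ interval containing $x$ has bit one. It is a bijection of $[0,1)$ that maps dyadic intervals onto dyadic intervals of the same length. Let $\mathcal N(F)$ consist of the laws of $g_\omega(X)$, where $\omega$ is arbitrary and $X$ has a density between $1/2$ and $2$ with respect to $F$.

This class combines two established benchmarks. Relabelings are used by Orlitsky and Suresh (2015) and Valiant and Valiant (2016), and bounded density ratios by Feldman et al. (2024).

Let $N(F,\alpha)$ be the least $n$ for which some fully interactive $\epsilon$-LDP protocol with $n$ users, designed with knowledge of $F$, outputs a function $\tau\mapsto\hat Q_\tau$ with
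$$\sup_{G\in\mathcal N(F)}\ \sup_{0<\tau<1}\ \mathbb E_G\big(G(\hat Q_\tau)-\tau\big)^2\le\alpha^2.\tag{2}$$
Our main result is the following.

**Theorem 3.4.** There are absolute constants $c,C$ such that, for every continuous $F$, every $0<\epsilon\le1$ and every $0<\alpha\le c$,
$$c\,\frac{\Gamma_F(13\alpha)}{r^2}\ \le\ N(F,\alpha)\ \le\ C\,\frac{\Gamma_F(\alpha/C)}{r^2}.$$
The upper bound holds for all $\epsilon>0$. It is attained by Algorithm 3, with inputs that do not depend on $F$, halted when the users run out.

*Proof.* See Appendices A.3 and A.4.

Revisiting users, sending longer messages and knowing the shape of $F$ therefore improve only the constants in this bound. Restricting the inquiries to comparisons costs more, even if only the median is wanted.

**Theorem 3.5.** For every integer $D\ge8$ there is a finite family $\mathcal F_D$ of piecewise constant densities such that the following hold for all $\epsilon>0$ and $D2^{-D}\le\alpha\le1/32$.

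(a) With $C4^D/r^2$ users, Algorithm 3 attains mean squared rank error at most $\alpha^2$, at every $\tau$ and every $F\in\mathcal F_D$.

(b) A comparison protocol whose median estimate has mean squared rank error at most $\alpha^2$ throughout $\mathcal F_D$ needs at least $c\,4^D\log(1/\alpha)/r^2$ users.

*Proof.* See Appendix A.5.

Fix $\epsilon$ and take $n$ as in (a). Our root mean squared rank error is then $O(\log n/\sqrt n)$, while that of every comparison protocol is bounded below by a constant on $\mathcal F_D$. This does not conflict with the asymptotic optimality discussed by Liu et al. (2023), which concerns one fixed regular distribution.

## 4 Examples

If all dyadic intervals of depth $k$ have mass below $\alpha$, then (1) gives
$$\Lambda_F(\alpha)\le k/\alpha^2.\tag{3}$$

**Hölder distribution functions.** Here (3) gives $\Lambda_F(\alpha)=O(\alpha^{-2}\log(1/\alpha))$. As $\alpha\to0$, $N(F,\alpha)$ has order $(r\alpha)^{-2}\log^2(1/\alpha)$. The rate known for smooth positive densities thus extends, in rank error, to densities with zeros or power singularities and to the Cantor distribution.

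**Discrete data.** Let the data take $B=2^b$ possible values, each spread uniformly over its cell. Then $\Lambda_F(\alpha)\le(b+2)/\alpha^2$, so the domain size enters through $\log B$ rather than $\log^2B$. If every value that occurs has probability at least $\mu$, then $\Lambda_F(\alpha)\le b/\mu^2+2/\alpha^2$, and the costs of domain size and accuracy separate.

**A logarithmic cusp.** Let $F(x)=(\log_2(2/x))^{-a}$ with $a>0$. The interval $[0,2^{-k})$ has mass $(k+1)^{-a}$. This chain and (3) show that $\Lambda_F(\alpha)$ has order $\alpha^{-2-1/a}$. The optimal rank error on $\mathcal N(F)$ has order $(r^2n)^{-a/(2a+1)}$, polynomially slower than without privacy.

**Branching matters.** Let $X$ consist of $D$ blocks of digits followed by uniform digits, where block $j$ is one fair bit followed by $4^{D-j}$ zeros. Taking $I=[0,1)$ gives $\Lambda_F(2^{-p})\ge p4^D$ for $p\le D$. The distributions of Appendix A.5 have essentially the same mass profile along a single branch, and there $\Lambda_F(2^{-p})\le8\cdot4^D$. The complexity thus depends on how the concentrated regions are packed, and not only on how concentrated they are.

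## 5 Conclusion and Future Works

For every continuous distribution, the number of users needed to estimate its quantile function under LDP is a Carleson constant plus a distribution-free term. One randomized bit per user attains it, and comparisons do not.

The constants are large, and we report no simulations. The algorithm does not have the constant memory of Liu et al. (2023), and its decoding examines $2^s$ children per kept node. The benchmark $\mathcal N(F)$ depends on the dyadic grid, and the lower bound is stated for $\epsilon\le1$. For one quantile fixed in advance, $\Gamma_F$ is only an upper bound. Theorem 3.5 shows that the exact answer to that problem cannot come from studying comparisons alone.

## Appendix A: Proofs

### A.1 Proof of Theorem 3.2

Admissibility gives
$$\ell\ge\max(3,p+1),\qquad \lambda\ge36,\qquad \alpha^{-1}\le\sqrt\lambda,\qquad e^{-\ell}\le\delta/\lambda,\qquad \theta(u)\le1/160.$$
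It also gives $T_j\le5\cdot4^{-j}\lambda/s$, so $T:=\sum_jT_j\le\lambda$. We define one good event for each step. Each fails with probability at most $\delta/4$, given the earlier ones.

**Step 1.** The number of users is at most $C\sum_jT_j4^j\ell/r^2\le C(p+1)\ell\lambda/(sr^2)\le C\lambda/r^2$.

Call a cell *misjudged* if its error in some call of Count exceeds the accuracy of that call. Let $\mathcal E$ be the union of all misjudged cells. Each call acts on a partition, so $\mathbb EF(\mathcal E)\le2Te^{-5\ell}$. By Markov's inequality,
$$\mathbb P(F(\mathcal E)>\alpha/8)\le16\lambda^{3/2}e^{-5\ell}\le\delta/4.$$
Assume $F(\mathcal E)\le\alpha/8$. Then no cell of mass above $\alpha/8$ is misjudged. At level $j$, a cell that is not misjudged is opened if its mass is at least $2^{-j}$, and only if its mass is at least $2^{-j-1}$.

*Claim 1. If $\lambda\ge\Lambda_F(\alpha/2)$, every cell of $\mathcal P$ has mass below $2^{-j}$ after level $j$.*

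By induction, all masses are below $2^{1-j}$ before level $j$. This is trivial for $j=0$. Suppose that a cell $u$ has $F(u)\ge2^{-j}$ afterwards. In each of the $T_j$ repetitions, the cell containing $u$ was opened. So $u$ lies $T_js$ digits below the cell $I$ that contained it at the start of the level. All dyadic intervals between them have mass in $[\alpha,2^{1-j})$. Hence $\Lambda_F(\alpha/2)\ge T_js\,4^{j-1}>\lambda$, a contradiction.

When $\lambda\ge\Lambda_F(\alpha/2)$, it follows that every node of mass at least $\alpha$ is opened. It also follows that every opened node satisfies
$$F(u)<2^{1-j(u)}.\tag{4}$$

**Step 2.** Condition on Step 1, and let $u$ be opened. Suppose that $x\in u$ and that all smaller opened nodes containing $x$ have mark zero. Then the sign chosen by a user at $x$, multiplied by $\sigma_t(u)$, equals $\sigma_t(u)^2$. In all other cases her sign does not depend on $\sigma_t(u)$. Therefore
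$$\tilde F(u):=\mathbb EY(u)=\int_u\ \prod_{u'\text{ opened},\ x\in u'\subsetneq u}(1-\theta(u'))\ dF(x)\ \le F(u).$$

*Claim 2. If $\lambda\ge\Lambda_F(\alpha/2)$ and $F(u)\ge\alpha$, then $\tilde F(u)\ge F(u)/2$.*

Take $x\in u\setminus\mathcal E$, and let $u=u_0\supset u_1\supset\cdots$ be the opened nodes inside $u$ that contain $x$. Each is a child of the previous one. None is misjudged, so each has mass at least $\alpha/2$. Consider the indices $k\ge1$.

- If $F(u_k)\ge F(u_{k-1})/2$, the $s$ dyadic intervals $J$ with $u_k\subseteq J\subsetneq u_{k-1}$ have mass at most $2F(u_k)$. Hence $sF(u_k)^{-2}\le4\sum_JF(J)^{-2}$.
- Along the remaining indices the mass at least halves each time. Their terms $F(u_k)^{-2}$ sum to at most $\frac{16}3\alpha^{-2}$.

By (4), $4^{j(u_k)}\le4F(u_k)^{-2}$. Thus
$$s\sum_{k\ge1}4^{j(u_k)}\le16\sum_{J:\ x\in J\subseteq u,\ F(J)\ge\alpha/2}F(J)^{-2}+\frac{64s}{3\alpha^2}.$$
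By (1) and admissibility, the integral of the right side over $u$ is at most $38\lambda F(u)$. Since $1-\prod(1-\theta)\le\sum\theta$,
$$F(u)-\tilde F(u)\le F(\mathcal E)+\tfrac{38}{160}F(u)\le\tfrac12F(u).$$
This proves the claim.

The variable $Y(u)$ is an average of $m$ independent terms. Each has second moment $v=1/(r^2\theta(u))$ and lies within $2v$ of its mean. With $\eta=2^{-j(u)-4}$, Bernstein's inequality gives
$$\mathbb P(|Y(u)-\tilde F(u)|>\eta)\le2e^{-m\eta^2/(4v)}\le2e^{-3s}.$$
Opened nodes occupy at most $T$ generations. So at most $8T2^s/\alpha$ of them have a parent of mass at least $\alpha/8$. All of these are estimated within $\eta$, except with probability $16\lambda^{3/2}2^se^{-3s}\le\delta/4$. Assume this event.

By induction from the root, every kept node has mass at least $\alpha/8$, since a kept child satisfies $F(u)\ge\tilde F(u)\ge2^{-j(u)-3}$. Whatever the value of $\lambda$, this gives
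$$|\mathcal Q|\le8T2^s/\alpha\le e^{2s}.$$
If $\lambda\ge\Lambda_F(\alpha/2)$, a node of mass at least $\alpha$ has $\tilde F(u)\ge F(u)/2\ge2^{-j(u)-2}$. By induction, all such nodes are kept. In that case all cells of $\mathcal Q$ have mass below $\alpha$.

**Step 3.** We maintain the invariant that every interval of mass at most $\alpha/2$ contains at most $M$ cells. It holds initially. Splitting $[0,1)$ into $2/\alpha$ intervals of mass $\alpha/2$ shows that it implies $|\mathcal Q|\le2(M+1)/\alpha$. So all estimates of a pass are within $\alpha/4$, except with probability $8e^{-5\ell}/\alpha$.

When they are, every merged group has mass at most $\alpha$, and every group of mass at most $\alpha/2$ is merged. Put $k=\lceil\sqrt M\rceil$. An interval of mass at most $\alpha/2$ contains at most $M/k+1$ whole groups and meets at most two others. After the pass it contains at most $M/k+1+2(k-1)\le4\sqrt M$ cells, which restores the invariant.

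The quantity $\log_2(M/16)$ starts below $3s$ and halves at each pass. There are thus at most $\lceil\log_2(3s)\rceil\le2\ell$ passes, with total failure probability at most $16\ell e^{-5\ell}/\alpha\le\delta/4$. The parameters $y$ sum to at most $Cs$, so this step uses at most $Cs/(r\alpha)^2\le C\lambda/r^2$ users. At the end $M\le32$ and $|\mathcal Q|\le66/\alpha$.

**Step 4.** This uses at most $C\lambda/r^2$ users. All estimates are within $\alpha/2$, except with probability $132e^{-5\ell}/\alpha\le\delta/4$. An accepted partition then has cells of mass at most $2\alpha$, which together with the invariant proves (a). If $\lambda\ge\Lambda_F(\alpha/2)$, all cells have mass at most $\alpha$, which proves (b). ∎

### A.2 Proof of Theorem 3.3

Let $\Omega$ be the event that the conclusions of Theorem 3.2 hold in every run of Algorithm 2. Its complement has probability at most $\sum_k2^{-k-1}\delta=\delta$.

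We have $\lambda_0\le C\alpha^{-2}\log^2(1/(\alpha\delta))$, because the budget grows like $2^k$ while $\ell$ grows linearly in $k$. On $\Omega$, acceptance occurs no later than the first budget that is at least $\Lambda_F(\alpha/2)$. The costs of the runs form a geometric sum, and the block estimates use at most $Cd^2/(r\alpha)^2$ further users. This proves the bound on the number of users.

Now condition on the runs of Algorithm 2 and assume $\Omega$, so that the partition is balanced. For an interior edge, $\hat F(e)$ is a sum of at most $dm$ independent terms bounded by $1/(rm)$, where $m\ge d/(r\alpha)^2$. Hoeffding's inequality gives
$$\mathbb P\big(\pm(\hat F(e)-F(e))\ge t\alpha\big)\le e^{-t^2/2}.\tag{5}$$
For real $b$ and an integer $k\ge0$, the set where $b-F(x)\in[k\alpha/2,(k+1)\alpha/2]$ is an interval of mass at most $\alpha/2$. It contains at most $33$ edges. Hence
$$\mathbb P\big(\exists e:\ F(e)\le b,\ \hat F(e)\ge b+t\alpha\big)\le33\sum_{k\ge0}e^{-(t+k/2)^2/2}\le116\,e^{-t^2/2}.\tag{6}$$
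The mirror image of (6) holds as well.

Taking $b=\tau-t\alpha$ in (6) bounds the probability that $F(\hat Q_\tau)\le\tau-t\alpha$. For the other tail, let $t\ge2$ and let $e$ be the last edge with $F(e)\le\tau+t\alpha$. If $F(\hat Q_\tau)>\tau+t\alpha$, then $\hat F(e)<\tau$ although $F(e)\ge\tau+(t-2)\alpha$. By (5) this has probability at most $e^{-(t-2)^2/2}$. The tail bound follows.

By (6) and its mirror image with $b=\tau$, we have $F(\underline Q_\tau)<\tau<F(\overline Q_\tau)$ except with probability $232e^{-z^2/2}$. Next apply (5) to the first edge with $F(e)\ge\tau+2z\alpha$. It shows that $F(\overline Q_\tau)\le\tau+2(z+1)\alpha$ except with probability $e^{-z^2/2}$. This inequality is trivial if there is no such edge. The lower endpoint is symmetric, and $234e^{-z^2/2}\le\gamma$. ∎

### A.3 An Information Inequality

Let $\epsilon\le1$, so that $e^\epsilon-1\le4r$. Fix an $\epsilon$-LDP protocol with $n$ users. We condition on its seed, and the resulting information bounds are then averaged over the seed.

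We use the standard product structure of transcripts (see Duchi and Rogers, 2019). Given the data, the probability of the first $t$ messages is $\prod_ip_{i,t}(x_i)$, where $p_{i,t}$ is the product of the kernels applied by user $i$. Put $L_{i,t}(x)=p_{i,t}(x)/p_{i,t}(0)$. Privacy of this part of the transcript gives
$$e^{-\epsilon}\le L_{i,t}(x)\le e^\epsilon.\tag{7}$$
If the values are independent with laws $G_1,\dots,G_n$, the likelihood ratio of the messages against the all-zero data set is
$$\prod_i\int L_{i,t}\,dG_i.\tag{8}$$

**Lemma A.1.** Let $\mathcal V$ be a finite family of dyadic subintervals of $I$, each of positive mass. Let $(\omega_v)_{v\in\mathcal V}$ be random bits, with all other bits zero. Given $\omega$, let the data be independent copies of $g_\omega(X)$, where $X\sim F$. Put $\mathcal G_v=\sigma(\omega_u:u\not\subseteq v)$. Then
$$\sum_{v\in\mathcal V}\frac{\mathsf I(\omega_v;\Pi\mid\mathcal G_v)}{F(v)}\le Cnr^2F(I).$$

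*Proof.* The conditioning has two useful properties.

1. If $x\notin v$, then $g_\omega(x)$ is $\mathcal G_v$-measurable.
2. If $v'\subsetneq v$, then $\mathcal G_v\vee\sigma(\omega_v)\subseteq\mathcal G_{v'}$.

*One message.* Fix a step $t$ and the preceding messages. Let user $i$ be the speaker, with kernel $R$ and message $Z$. In this part, expectations refer to the posterior law of $\omega$, which need not be a product. For a function $f$ of $\omega$, put
$$\partial_vf=\mathbb E[f\mid\mathcal G_v,\omega_v]-\mathbb E[f\mid\mathcal G_v].$$
By property 2, the $\partial_vf$ with $v\ni x$ are orthogonal martingale differences, for each fixed $x$.

Write $L=L_{i,t-1}$, and let $\dot L_z=L_{i,t}-L_{i,t-1}$ be its increment when $Z=z$. Define
$$A=\int L(g_\omega x)\,dF(x),\qquad B_z=\int\dot L_z(g_\omega x)\,dF(x).$$
By (7) and (8), $\mathbb P(Z=z\mid\omega)=R(z\mid0)(1+B_z/A)\ge e^{-2\epsilon}R(z\mid0)$. Bounding relative entropy by the $\chi^2$ divergence gives
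$$\mathsf I(\omega_v;Z\mid\mathcal G_v)\le e^{2\epsilon}\sum_zR(z\mid0)\,\mathbb E\big(\partial_v(B_z/A)\big)^2.\tag{9}$$

Fix $z$ and set
$$f_x=\frac{\dot L_z(g_\omega x)}A,\qquad \psi_x=\frac{L(g_\omega x)-1}A,\qquad \beta_v=\frac{\int_{v^c}\dot L_z(g_\omega x)\,dF(x)}{F(v)+\int_{v^c}L(g_\omega x)\,dF(x)}.$$
Direct calculation gives $B_z/A=\beta_v+\int_v(f_x-\beta_v\psi_x)\,dF(x)$. By property 1, $\beta_v$ is $\mathcal G_v$-measurable. Applying $\partial_v$ and the Cauchy–Schwarz inequality,
$$\frac{(\partial_v(B_z/A))^2}{F(v)}\le2\int_v\big\{(\partial_vf_x)^2+\beta_v^2(\partial_v\psi_x)^2\big\}\,dF(x).\tag{10}$$

Fix $x\in I$, and list the members of $\mathcal V$ containing it as $v_1\supset v_2\supset\cdots$. Orthogonality gives
$$\sum_k\mathbb E(\partial_{v_k}f_x)^2\le\mathbb Ef_x^2\le e^{2\epsilon}\,\mathbb E\dot L_z(g_\omega x)^2.$$
For the second term of (10), put $S_0=0$ and $S_k=\int_{v_k^c}\dot L_z(g_\omega y)^2\,dF(y)$. This sequence is nondecreasing, $S_k$ is $\mathcal G_{v_k}$-measurable, and $\beta_{v_k}^2\le e^{2\epsilon}S_k$. Since $|\psi_x|\le C$, orthogonality also gives
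$$\mathbb E\Big[\sum_{l\ge k}(\partial_{v_l}\psi_x)^2\,\Big|\,\mathcal G_{v_k}\Big]\le C.$$
Summation by parts, as in the usual martingale paraproduct estimate, yields
$$\sum_k\mathbb E\big[S_k(\partial_{v_k}\psi_x)^2\big]=\sum_k\mathbb E\Big[(S_k-S_{k-1})\sum_{l\ge k}(\partial_{v_l}\psi_x)^2\Big]\le C\,\mathbb E\!\int\dot L_z(g_\omega y)^2\,dF(y).$$

Now average over the preceding messages as well, and let $a_t(x)=\mathbb E\sum_zR(z\mid0)\dot L_z(g_\omega x)^2$. Inequalities (9) and (10) give
$$\sum_v\frac{\mathsf I(\omega_v;Z_t\mid\mathcal G_v,Z_{<t})}{F(v)}\le C\int_Ia_t\,dF+C\,F(I)\int a_t\,dF.\tag{11}$$

*All messages.* Fix $\omega$, $x$ and a user $i$. Let $\mathbb P'$ be the law of the transcript when user $i$ holds $0$ and the other users keep their laws. Under $\mathbb P'$, the process $t\mapsto L_{i,t}(g_\omega x)$ is a martingale that starts at $1$ and satisfies (7). Its expected predictable quadratic variation is therefore at most $(e^\epsilon-1)^2$.

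That variation is the sum of $\sum_zR(z\mid0)\dot L_z(g_\omega x)^2$ over the steps at which user $i$ speaks. By (8), the true law of the transcript is at most $e^\epsilon\,\mathbb P'$. Summing over users gives
$$\sum_ta_t(x)\le ne^\epsilon(e^\epsilon-1)^2\le Cnr^2.$$
Sum (11) over $t$ and use the chain rule for mutual information. ∎

### A.4 Proof of Theorem 3.4

**Upper bound.** Every $G\in\mathcal N(F)$ is continuous and satisfies $\Lambda_G(a)\le4\Lambda_F(a/2)$. Run Algorithm 3 with accuracy $\alpha'$, a power of two equal to a small constant times $\alpha$, and with $\delta=\alpha'^2$. Halt with an arbitrary output if it asks for more than $C\Gamma_F(\alpha'/4)/r^2$ users. By Theorem 3.3 this does not happen on $\Omega$, and the risk is at most $C\alpha'^2+\delta\le\alpha^2$.

For the lower bound, fix a protocol with $n$ users that satisfies (2). We use the binary Fano inequality. If a fair bit can be guessed with error probability $e$, the information about it is at least $\log2+e\log e+(1-e)\log(1-e)$. This function of $e$ is convex and exceeds $1/8$ for $e\le1/4$.

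**The Carleson term.** Call a dyadic interval *lopsided* if one of its halves carries at least two thirds of its mass. Let $I$ attain the maximum in $\Lambda_F(13\alpha)$. Let $\mathcal V$ consist of the lopsided $v\subseteq I$ with $F(v)\ge13\alpha$. Take independent fair bits $\omega_v$, and let $G_\omega\in\mathcal N(F)$ be the law of $g_\omega(X)$.

Fix $v\in\mathcal V$. The interval $g_\omega(v)$ and the mass to its left are $\mathcal G_v$-measurable. Let $\tau_v$ be that mass plus $F(v)/2$, and let $x_v$ be the midpoint of $g_\omega(v)$. Then
$$|G_\omega(x_v)-\tau_v|\ge F(v)/6>2\alpha,$$
and the sign of $G_\omega(x_v)-\tau_v$ determines $\omega_v$. By (2) and Markov's inequality, applied given $\omega$, the estimate $\hat Q_{\tau_v}$ has rank error at most $2\alpha$ with probability at least $3/4$. In that case its position relative to $x_v$ reveals the sign. So $\mathsf I(\omega_v;\Pi\mid\mathcal G_v)\ge1/8$, and Lemma A.1 gives
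$$\frac1{F(I)}\sum_{v\in\mathcal V}\frac1{F(v)}\le Cnr^2.$$
Both halves of an interval that is not lopsided have less than two thirds of its mass. Such intervals therefore contribute at most $(13\alpha)^{-2}\sum_{k\ge0}(4/9)^k\le\alpha^{-2}$ to the inner sum in (1). Hence
$$\Lambda_F(13\alpha)\le Cnr^2+\alpha^{-2}.\tag{12}$$

**The distribution-free term.** The use of a cosine family here is due to Liu, Chang and Hu (2026). We give the argument for our loss and class.

Put $K=\lfloor\alpha^{-1/2}\rfloor$, $\kappa=\sum_{k\le K}1/k$ and $a^2=128\pi^2\alpha^2/\kappa$. For $\xi$ uniform on $\{\pm1\}^K$, let
$$h_\xi(w)=1+a\sum_{k\le K}\xi_k\sqrt k\,\varphi_k(w),\qquad \varphi_k(w)=\sqrt2\cos(\pi kw).$$
Then $|h_\xi-1|\le16\pi\alpha^{1/4}\le1/2$ for $\alpha\le c$. Let $H_\xi$ be the distribution function of $h_\xi$. The distribution $H_\xi\circ F$ has density $h_\xi\circ F$ with respect to $F$, so it belongs to $\mathcal N(F)$.

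Let $W(\tau)=F(\hat Q_\tau)$, and let $\hat\xi$ minimize $\|W-H_{\hat\xi}^{-1}\|_2$. Every $H_\xi$ and its inverse are $2$-Lipschitz. Therefore
$$\|H_{\hat\xi}-H_\xi\|_2^2\le8\|H_{\hat\xi}^{-1}-H_\xi^{-1}\|_2^2\le32\|W-H_\xi^{-1}\|_2^2\le128\int_0^1(H_\xi(W(\tau))-\tau)^2\,d\tau.$$
By orthogonality of the sines, the left side equals $(4a^2/\pi^2)\sum_k\mathbf 1\{\hat\xi_k\ne\xi_k\}/k$. So (2) gives $\sum_k\mathbb P(\hat\xi_k\ne\xi_k)/k\le\kappa/4$. By Fano's and Jensen's inequalities,
$$\sum_k\mathsf I(\xi_k;\Pi\mid\xi_{-k})/k\ge\kappa/8.\tag{13}$$

Let $P_\xi$ be the law of the transcript, and let $\xi^k$ be $\xi$ with sign $k$ reversed. By convexity, $\mathsf I(\xi_k;\Pi\mid\xi_{-k})\le\mathbb E\,\mathrm{KL}(P_\xi\|P_{\xi^k})$. Let $\bar L_i$ be the final value of $L_{i,t}$ composed with $F^{-1}$, and put
$$\rho_i=\langle\bar L_i,h_{\xi^k}\rangle/\langle\bar L_i,h_\xi\rangle.$$
By (8), $\rho_i$ is the likelihood ratio for changing the law of user $i$ alone. It has mean one under $P_\xi$ and lies in $[e^{-2},e^2]$. Thus
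$$\mathrm{KL}(P_\xi\|P_{\xi^k})=\sum_i\mathbb E_\xi(\rho_i-1-\log\rho_i)\le C\sum_i\mathbb E_\xi(\rho_i-1)^2\le Ca^2k\sum_i\mathbb E_\xi\langle\bar L_i,\varphi_k\rangle^2.$$
Bessel's inequality and (7) give $\sum_k\langle\bar L_i,\varphi_k\rangle^2\le\|\bar L_i-1\|_2^2\le Cr^2$. The left side of (13) is therefore at most $Cna^2r^2$, and
$$nr^2\ge c\kappa^2/\alpha^2\ge c\,\alpha^{-2}\log^2(1/\alpha).$$
Together with (12), this gives $\Gamma_F(13\alpha)\le Cnr^2$. ∎

### A.5 Proof of Theorem 3.5

**The family.** Put $\lambda=4^D$ and $b_j=4^{D-j}$. Let $\xi$ be a binary string made of blocks $\xi^{(1)},\dots,\xi^{(D)}$ of lengths $b_1,\dots,b_D$. Define nested dyadic intervals by concatenating digits:
$$I_0=[0,1),\qquad I_j=I_{j-1}\,01\,\xi^{(j)}.$$
For $j=1,\dots,D$, the distribution $F_\xi$ spreads mass $2^{-j-1}$ uniformly on each of $I_{j-1}00$ and $I_{j-1}1$. It spreads the remaining mass $2^{-D}$ uniformly on $I_D$. Thus $I_j$ has mass $2^{-j}$, with mass $1/2-2^{-j-1}$ on each side of it. Let $\mathcal F_D=\{F_\xi\}$.

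**Part (a).** A dyadic interval of positive mass either lies inside one of the uniform pieces or contains $I_D$. Those of the first kind contribute at most $2a^{-2}$ to $\Lambda_{F_\xi}(a)$.

For the second kind, there are $b_j+2\le3b_j$ intervals $J$ with $I_j\subseteq J\subsetneq I_{j-1}$, each of mass at least $2^{-j}$. If $I$ is one of them, intervals of the second kind contribute at most $2^j\sum_{i\ge j}3b_i2^i\le6\lambda$. The same bound holds for $I=I_0$. Hence
$$\Lambda_{F_\xi}(a)\le6\lambda+2a^{-2}.$$
For $\alpha\ge D2^{-D}$ this gives $\Gamma_{F_\xi}(\alpha/C)\le C'\lambda$, and the upper bound of Theorem 3.4 applies.

**Part (b).** Let $\xi$ be uniform, with digits $\xi_1,\xi_2,\dots$. Let $j(k)$ be the block of digit $k$, and let $J_k$ be the dyadic interval to which that digit is appended. The interval $J_k$ is determined by $\xi_{<k}$, and so is $F_\xi(q)$ for $q\notin J_k$. For $q\in J_k$ we have $|F_\xi(q)-1/2|\le2^{-j(k)-1}\le1/4$.

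Fix the history before one inquiry, with threshold $q$ and answer $Z$. We may assume $q\in[0,1)$, since other thresholds give no information. Let $\nu$ be the first $k$ for which $\xi_k$ differs from the digit of $q$ in the same position, and let $\nu=\infty$ if there is none.

On $\{\nu<k\}$ we have $q\notin J_k$, so $Z$ carries no information about $\xi_k$ given $\xi_{<k}$. On $\{\nu\ge k\}$ the string $\xi_{<k}$ is fixed, and the two values of $\xi_k$ correspond to $\nu=k$ and $\nu>k$. Mutual information is at most the average relative entropy to any fixed reference law. Under the posterior, therefore,
$$\mathsf I(\xi_k;Z\mid\xi_{<k})\le\mathbb P(\nu=k)\,\mathrm{KL}\big(P_{Z\mid\nu=k}\,\|\,P_{Z\mid\nu>k}\big)\le\tfrac{16}3\,r^24^{-j(k)}\,\mathbb P(\nu=k).$$
The information is zero if either conditioning event is null. For the last inequality, the two Bernoulli laws either coincide, or have parameters in $[1/4,3/4]$ that differ by at most $r2^{-j(k)}$.

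The probabilities $\mathbb P(\nu=k)$ sum to at most one. The chain rule then gives
$$\sum_k4^{j(k)}\,\mathsf I(\xi_k;\Pi\mid\xi_{<k})\le\tfrac{16}3\,r^2n.\tag{14}$$

Let $j^*$ be the largest integer with $2^{-j^*-1}>2\alpha$. Then $\frac25\log_2(1/\alpha)\le j^*\le D$. With probability at least $3/4$ the median estimate has rank error at most $2\alpha$. It then lies in $I_{j^*}$ and reveals the first $j^*$ blocks. By Fano's inequality, each digit of these blocks has information at least $1/8$. Since $4^jb_j=\lambda$, the left side of (14) is at least $j^*\lambda/8$. Hence $n\ge c\lambda\log(1/\alpha)/r^2$. ∎
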